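\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Responses as Parity Checks: Multi-Response Regression\\ with Adversarially Corrupted Covariate Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrections for contaminated covariates usually assume a known random mechanism. We study sparse reduced-rank regression when the responses are intact but an adversary deletes or overwrites a fraction $\eta$ of the entries of every covariate. With one response and $s$ active covariates, consistent estimation is known to fail once $\eta$ exceeds order $1/s$. We show that a generic coefficient matrix of rank $r\gtrsim\log(es)$ moves this limit to $r/s$, up to a factor $\log(es/r)$. Suppose that the design is sub-Gaussian and well conditioned, that the latent factors are above the noise level, and that $n\gtrsim(s^2/r)\log(ep/s)$. Then a polynomial-time procedure, given $r$, $s$, $\eta$ and a conditioning bound, tolerates $\eta\asymp r/\{s\log(es/r)\}$. This fraction is constant when $r\asymp s$. Without noise, the procedure recovers the coefficient matrix to any precision. With Gaussian noise, a well-conditioned coefficient matrix and at least $n$ responses, it attains the minimax rate for clean data. Conversely, under a standard Gaussian design and any $\eta>r/s$, deletions can make each coefficient matrix asymptotically indistinguishable from another one.
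\end{abstract}

\section{Introduction}

Association studies in genomics, imaging and economics relate many responses to many covariates, and the covariates are seldom recorded faithfully. Assays saturate, sensors fail, and respondents withhold the answers that are most unusual. Such faults affect individual cells of the design matrix, often in a way that depends on the lost values. A small fraction of bad cells is enough to contaminate every observation \cite{alq}.

Sparse reduced-rank regression is a standard tool for these studies when the data are clean \cite{bsw}. Wu, Zheng, Li and Zhang \cite{wu} extended it to contaminated covariates. Their method, COSS, rests on the observation that the latent factors can be extracted from the responses, which the contamination does not touch. Each factor is then regressed separately on the covariates by CoCoLasso \cite{dz}. Like other errors-in-variables corrections \cite{lw,brt}, this requires random errors with known or separately estimated moments.

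When the mechanism is arbitrary, the available results are much more pessimistic. Chen, Caramanis and Mannor \cite{ccm} gave early guarantees for sparse regression with adversarially corrupted covariates. Diakonikolas, Diakonikolas, Kane, Lee and Pittas \cite{ddklp} recently determined the optimal error for one response and $s$ Gaussian covariates, when a fraction $\eta$ of each covariate may be erased or replaced. Even for an intact, noiseless response, the relative error is at least of order $\min(1,\eta\sqrt s)$ once $\eta\ge3/s$. Thus no method that treats one response at a time can be uniformly consistent beyond order $1/s$.

The same order limits two other approaches. Casewise robust methods such as \cite{sc} need most observations to be clean. Deterministic guarantees for robust principal component analysis \cite{hkz,net} allow a corrupted fraction of order one over the rank, and the active covariates together with the noiseless responses form a matrix of rank $s$. Recent work in cellwise robust statistics provides regression estimators that remain bounded under heavy contamination \cite{rr}, and a multivariate estimator with bootstrap inference \cite{chr}. Our aim, exact recovery under contamination, is different.

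The closest idea to ours is due to Liu, Park, Rekatsinas and Tzamos \cite{liu}. They showed that linear relations among coordinates weaken a cellwise adversary in mean estimation. For unknown relations they treat missing entries with unlimited samples, and their algorithm for overwritten entries assumes that the relations are known.

In this article we use the latent factors jointly. If the coefficient matrix has rank $r$, the responses supply $r$ linear checks on each row of the design. Were the coefficient matrix known, these checks would correct nearly $r$ bad cells per row, as in $\ell_1$ decoding \cite{ct}. The difficulty is that the checks must be learned from data in which no row need be clean. We resolve it with a procedure called response-assisted decoding (READ).

We make three contributions. The first is a deterministic guarantee for READ, under a regularity condition on the design, a restricted isometry condition on the coefficient matrix and a signal strength condition. For generic coefficient matrices with $r\gtrsim\log(es)$, and for $n\gtrsim(s^2/r)\log(ep/s)$, it allows $\eta\asymp r/\{s\log(es/r)\}$. The second is an impossibility result for $\eta>r/s$, so this tolerance is optimal up to the logarithm. The third is a lower bound on the noisy risk. For well-conditioned coefficient matrices and at least $n$ responses, it shows that the tolerated corruption costs only a constant factor. To our knowledge, exact recovery beyond order $1/s$ was not previously established for this regression problem.

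Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

\section{Multi-response regression under cellwise corruption}

\subsection{Model setting}

Let
\[
Y=XC^*+E,
\]
where $Y\in\R^{n\times q}$, $X\in\R^{n\times p}$, and $C^*\in\R^{p\times q}$ has rank $r\ge1$. The nonzero rows of $C^*$ form an unknown set $S$ of size $s$. Put $\rho=r/s$. We observe $Y$ and a matrix $W$ satisfying
\begin{equation}\label{budget}
\#\{i:W_{ij}\ne X_{ij}\}\le\eta n\qquad(1\le j\le p).
\end{equation}
The positions and values of the altered cells are unknown and may depend on $X$, $C^*$ and $E$. There is no restriction on the number of altered cells in a row. Filling missing cells with zeros brings every missingness mechanism within this budget under \eqref{budget}. For the procedure and its guarantees, we take $\eta n$ to be a positive integer.

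We write $\|\cdot\|_2$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For an $n\times p$ matrix, $X_J$ selects columns and $X_{IJ}$ selects rows and columns. For a $p\times r$ matrix, $U_J$ selects rows. Rows are written as column vectors, such as $x_i$ and $x_{i,J}$. The symbol $\odot$ is the entrywise product.

\subsection{Estimation by READ}

The inputs are $r$, $s$, $\eta$, a conditioning bound $\kappa\ge1$ and an iteration count $t_{\max}$. Let $L$ be a sufficiently large constant depending only on $\kappa$, and set
\[
m=2\eta n,\quad \bar s=520\kappa^4s,\quad \tau=\frac{\sqrt\rho}{8\kappa^{3/2}},\quad
\vartheta=1-\frac1{2\kappa},\quad \eps_t=2\sqrt{\kappa r}\,\vartheta^t .
\]
In each column of $W$, replace the $\eta n$ entries of largest modulus by zero. Then divide by $\sqrt n$, and call the result $W$ again. As in COSS, the latent factors come from the responses: let $ZDV^\top$ be the rank-$r$ truncated singular value decomposition of $Y/\sqrt n$.

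We fit $Z$ by thresholded gradient descent. Suppose the current iterate is $U\in\R^{p\times r}$, its nonzero rows form a set $J$ of size $h$, and the current accuracy is $\eps$. The gradient is estimated in two stages.

\emph{The first stage decodes the rows.} It is skipped if $h=0$. Start from $\Psi_1=0\in\R^{h\times h}$. In round $l=1,\dots,h^2$, let $x_i^l$ solve
\begin{equation}\label{decode}
\min_{x\in\R^J}\|w_{i,J}-x\|_1\quad\text{subject to}\quad
\|U_J^\top x-z_i\|_2^2\le\frac{L\eps^2}{n},\qquad
x^\top(\Psi_l+I/h)x\le\frac Ln
\end{equation}
for each $i$, with $x_i^l=0$ if the program is infeasible. Put $\Gamma_l=\sum_i x_i^l(x_i^l)^\top$. Let $\Psi_{l+1}$ be the Frobenius projection of $\Psi_l+\Gamma_l/(Lh^2)$ onto $\{\Psi\succeq0:\tr\Psi\le1\}$. The output $\widetilde X\in\R^{n\times h}$ is an entrywise median of the $h^2$ decoded matrices.

The second constraint in \eqref{decode} is needed because $U$ is accurate only in Frobenius norm. It may be entirely wrong in many directions, and it may annihilate sparse vectors. The matrices $\Psi_l$ prevent the decoded rows from concentrating in any one direction, so we never have to find the wrong ones.

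\emph{The second stage imposes the column budget.} The first stage leaves an error comparable to that of $U$, which is not enough for a contraction. Let $\beta=L\eps/\sqrt\rho$. For $\omega\in[0,1]^n$, $\Xi\in[0,1]^{n\times h}$ and $H\in\R^{n\times h}$, define
\[
\Omega=\diag(\omega),\qquad M=\Omega W_J-\Xi\odot(W_J-\widetilde X)-H,\qquad R=MU_J-\Omega Z .
\]
Here $\omega$ discards rows, $\Xi$ selects among the proposed corrections, and $H$ adjusts them. Both $M$ and $R$ are linear in these variables. We minimize $\|R\|_F$ under the convex constraints
\begin{equation}\label{refit}
\begin{gathered}
\sum_i(1-\omega_i)\le\frac{28n}L,\qquad \max_j\sum_i\Xi_{ij}\le m,\qquad \sum_j\|H_{\cdot j}\|_1^2\le m\beta^2,\\
\|M\|_2\le1,\qquad \|M-\Omega\widetilde X\|_F\le\beta .
\end{gathered}
\end{equation}
The gradient estimate $G\in\R^{p\times r}$ is given by $G_J=M^\top R$ and $G_{J^c}=W_{J^c}^\top R$.

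\medskip
\noindent\textbf{Algorithm 1 (READ).} Set $U=0$. For $t=0,\dots,t_{\max}-1$:
\begin{enumerate}
\item Compute $G$ by the two stages with $\eps=\eps_t$. Stop if \eqref{refit} is infeasible.
\item Set to zero the rows of $U-G$ with norm below $\tau$. Cap the singular values of the result at $2\sqrt\kappa$ to obtain $U^+$.
\item Stop if $\|U^+-U\|_F>2\eps_t$ or if $U^+$ has more than $\bar s/2$ nonzero rows. Otherwise set $U=U^+$.
\end{enumerate}
Return $\widehat U=U$, $\widehat C=\widehat UDV^\top$ and $\widehat S=\{j:\|\widehat u_j\|_2\ge2\kappa\tau\}$.

\medskip
Each iteration solves $O(ns^2)$ second-order cone programs in $O(s)$ variables and one semidefinite program. The noise level is not an input. The proofs are written for exact solutions, but they use only feasibility and a comparison with one explicit feasible point. Solving to additive accuracy $\eps_t^2/\mathrm{poly}(n,p)$ therefore changes only the constants, and the running time is polynomial in $n$, $p$, $q$ and $t_{\max}$.

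The outer loop follows iterative hard thresholding \cite{bd} with a robust gradient \cite{psbr}. The update of $\Psi_l$ is online gradient ascent \cite{zin}. Regret bounds have been used in a similar way to control operator norms in robust mean estimation \cite{hlz}.

\section{Theoretical properties}

\subsection{Technical conditions}

Let $P$ be the orthogonal projector onto the column space of $C^*$. Let $d_1\ge\dots\ge d_r$ be the leading singular values of $XC^*$. The constant $c_0$ below is the one in Theorem \ref{main}.

\begin{condition}\label{c1}
For every nonempty $J$ with $|J|\le\bar s$, the eigenvalues of $X_J^\top X_J/n$ lie in $[1/\kappa,1]$. For every such $J$ and every nonempty set $I$ of rows,
\[
\|X_{IJ}\|_2^2\le\kappa\{|I|\log(en/|I|)+\bar s\log(ep/s)\}.
\]
\end{condition}

\begin{condition}\label{c2}
We have $P_{jj}\le\kappa\rho$ for all $j\in S$. For some integer $k\ge1$, we have $\lambda_{\min}(P_{TT})\ge\rho/\kappa$ whenever $T\subset S$ and $1\le|T|\le k$.
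\end{condition}

\begin{condition}\label{c3}
The noise satisfies $\|E\|_2\le c_0d_r$.
\end{condition}

Condition \ref{c1} concerns the clean design. Its first part is a sparse eigenvalue condition, in which the upper bound one is a choice of units. Its second part says that no small group of observations carries much of a sparse linear combination of the covariates.

Condition \ref{c2} is a restricted isometry condition on the coefficients. The average of $P_{jj}$ over $S$ equals $\rho$. The condition therefore asks that the active covariates have comparable leverage, and that any $k$ of them act on the responses in stably independent ways. The procedure does not need to know $k$.

Condition \ref{c3} makes the latent factors visible in $Y$. In the setting of \cite{wu}, where $d_r\asymp\sqrt{nq}$ and $\|E\|_2\lesssim\sqrt n+\sqrt q$, it holds once $n$ and $q$ are large. It also separates the first $r$ singular values of $Y$ from the others, and this gap is unaffected by the corruption.

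\subsection{Main results}

We first record that the first two conditions hold for typical designs and coefficients.

\begin{proposition}\label{generic}
(a) Let the rows of $X$ be independent and identically distributed centered sub-Gaussian vectors whose covariance has eigenvalues in $[a,1/2]$, with $a>0$. There are $\kappa\ge2$ and $K$, depending only on $a$ and the sub-Gaussian norm, such that Condition \ref{c1} holds with probability at least $1-4e^{-s}$ when $n\ge Ks\log(ep/s)$.

(b) Let the column space of $C^*$ be uniformly distributed over the $r$-dimensional subspaces of $\R^S$. There is an absolute $c>0$ such that, if $k=\lfloor cr/\log(es/r)\rfloor\ge1$, Condition \ref{c2} holds for all $\kappa\ge2$ with probability at least $1-2e^{-cr}$.
\end{proposition}

\begin{theorem}[Recovery under arbitrary cellwise corruption]\label{main}
There are positive constants $L$, $c_0$ and $K_0$, depending only on $\kappa$, with the following property. Suppose that Conditions \ref{c1}--\ref{c3} hold and that
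\begin{equation}\label{regime}
\eta\le c_0\frac ks,\qquad \eta\log\frac e\eta\le c_0\frac rs,\qquad n\ge\frac{s^2\log(ep/s)}{c_0r}.
\end{equation}
Then, for every $W$ satisfying \eqref{budget},
\[
\frac1{\sqrt n}\|X(\widehat C-C^*)\|_F\le\|\widehat C-C^*\|_F
\le K_0d_1\sqrt{\frac rn}\Big(\frac{\|E\|_2}{d_r}+\vartheta^{t_{\max}}\Big).
\]
If also $\|E\|_2/d_r+\vartheta^{t_{\max}}\le c_0/\sqrt s$, then $\widehat S=S$.
\end{theorem}

The theorem is deterministic. Its bound involves neither $\eta$ nor the size of the corruptions. When $E=0$, relative accuracy $\epsilon$ takes $O(\log(r/\epsilon))$ iterations.

\begin{corollary}\label{cor}
Assume both settings of Proposition \ref{generic}. Let the rows of $E$ be independent $\mathcal N(0,\Sigma_E)$ vectors with $\Sigma_E\preceq\sigma^2I$. Let $\chi$ be the ratio of the largest to the smallest nonzero singular value of $C^*$. There are $c,K>0$, depending only on the design constants, for which the following holds. Suppose that the smallest nonzero singular value of $C^*$ is at least $K\sigma\sqrt{1+q/n}$ and that
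\[
r\ge K\log(es),\qquad n\ge K\frac{s^2}r\log\frac{ep}s,\qquad \eta\le\frac{cr}{s\log(es/r)} .
\]
Then, with probability at least $1-Ke^{-cr}$, simultaneously for all $W$ satisfying \eqref{budget},
\[
\|\widehat C-C^*\|_F\le K\chi\big\{\sigma\sqrt{r(1+q/n)}+\vartheta^{t_{\max}}\|C^*\|_F\big\}.
\]
\end{corollary}

When $r\asymp s$, a constant fraction of every covariate may be overwritten and order $s\log(ep/s)$ observations suffice. For a single response, no estimator improves in order on the zero estimator once $\eta\ge7/\sqrt s$ \cite{ddklp}.

The next result shows that the tolerance cannot exceed $r/s$. This remains so when the design law is known and the affected cells are marked.

\begin{theorem}[Impossibility above $r/s$]\label{imposs}
Let the rows of $X$ be independent $\mathcal N(0,I_p)$ vectors, and let $E$ be independent of $X$, possibly zero. Fix any $C^*$. Suppose that some $s'$ of its nonzero rows span a space of dimension $r'$, and let $r'/s'<\eta\le1$. In particular, one may take $(r',s')=(r,s)$ when $r/s<\eta\le1$.

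Then every neighborhood of $C^*$ contains a matrix $C'\ne C^*$, not depending on $n$ and having the same singular values and row support, with the following property. There are deletion mechanisms within the budget \eqref{budget} under which the laws of the observed data for $C^*$ and $C'$ are within total variation distance
\[
s\exp\{-n(\eta-r'/s')^2/2\}.
\]
Hence no estimator is consistent at both matrices.
\end{theorem}

Taking $r'=1$ shows that high rank alone does not help. If $s'$ nonzero rows of $C^*$ are proportional, the tolerance is at most $1/s'$. Some requirement like Condition \ref{c2} is therefore needed.

\begin{theorem}[Lower bound on the noisy risk]\label{lower}
Let $q\ge r$, $\sigma>0$ and $d_0>0$. Fix an $r$-dimensional subspace of $\R^S$ whose projector satisfies $\max_jP_{jj}\le\kappa\rho$. Consider all models of the following kind. The matrix $C^*$ has this column space, its nonzero singular values are at least $d_0$, and $\chi\le2$. The rows of $X$ are independent centered Gaussian vectors with a common covariance whose eigenvalues lie in $[1/4,1/2]$. The rows of $E$ are independent $\mathcal N(0,\Sigma_E)$ vectors, independent of $X$, with $\Sigma_E\preceq\sigma^2I$.

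If $6\log(8s)/n\le\eta\le r/s$, then for every estimator $\widehat C$ there are such a model and a deletion mechanism within \eqref{budget} for which
\[
\Pr\Big\{\|\widehat C-C^*\|_F\ge c\sigma\Big(\sqrt{\frac{rq}n}+\frac{\eta s}{\sqrt r}\Big)\Big\}\ge c,
\]
where $c>0$ depends only on $\kappa$. The first term holds without any deletions.
\end{theorem}

For bounded $\chi$ and $q\ge n$, Corollary \ref{cor} thus attains the clean-data rate $\sigma\sqrt{rq/n}$. For smaller $q$, the two bounds differ by at most a factor of order $r/(\eta s)$. At the largest $\eta$ allowed by the corollary this factor is $\log(es/r)$, which is constant when $r\asymp s$. For $r=1$, the second term is the rate $\sigma\eta s$ found in \cite{ddklp}.

\section{Discussion}

Intact responses reveal the latent factors, and they also carry enough redundancy to repair the design. Under the conditions above, generic coefficient matrices can be recovered exactly up to a corrupted fraction of order $r/s$, apart from a logarithm, with no model for the corruption. Since Theorem \ref{main} is deterministic, it also allows a dense measurement error $A$ in addition to the bad cells. One applies it to the design $X+A$ and the noise $E-AC^*$, provided these satisfy Conditions \ref{c1} and \ref{c3}.

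Several questions remain. We do not know whether the factor $\log(es/r)$ in the tolerance, or the factor $s/r$ in the sample size, is necessary for efficient procedures. Our risk bounds do not match when $q\ll n$ and $\eta\ll r/s$. Condition \ref{c2} excludes active covariates of very unequal leverage. Finally, the constants have not been optimized and we report no numerical experiments, so the practical performance of READ is untested.

\section*{Appendix}

\noindent\textbf{Proof of Theorem \ref{main}.}
In this proof and in the lemmas, $X$, $Y$, $E$ and the $d_j$ are divided by $\sqrt n$, and $W$ is the trimmed and rescaled matrix. The symbol $\lesssim$ hides constants depending only on $\kappa$. The proof has four parts.

\medskip
\emph{Part 1: Constants and latent factors.}
Define
\[
\alpha=\max_{|I|\le m,\ |Q|\le\bar s}\|X_{IQ}\|_2,\qquad
\gamma=\max_{|I|\le\lceil56n/L\rceil,\ |Q|\le\bar s}\|X_{IQ}\|_2 .
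\]
Let $\phi(x)=x\log(e/x)$. Condition \ref{c1} and \eqref{regime} give $1/n\le c_0$ and
\[
\alpha^2\lesssim c_0\rho,\qquad \gamma^2\lesssim\phi(56/L+c_0)+c_0 .
\]
Put $\zeta=1/(20\kappa)$ and $\delta=\zeta^2/15$. Choose $L$ large, in particular large enough for Lemma \ref{stage1}, and then choose $c_0\le1/4$ small, so that
\begin{equation}\label{small}
5\delta+6\gamma+\frac{24\sqrt\kappa L\alpha}{\sqrt\rho}\le\zeta^2,\qquad
\frac{6\sqrt\kappa\,\alpha}\tau\le\zeta,\qquad
\frac{16\kappa^2m\bar s}k\le\frac nL .
\end{equation}

Set $U^*=C^*VD^{-1}$ and $N=EVD^{-1}$, so that $Z=XU^*+N$. Weyl's inequality gives $D_{rr}\ge d_r/2$. Hence $\|N\|_2\le2\|E\|_2/d_r\le1/2$. The columns of $Z$ are orthonormal, so the singular values of $XU^*$ lie in $[1/2,3/2]$. By Condition \ref{c1}, those of $U^*$ lie in $[1/2,3\sqrt\kappa/2]$. Thus $U^*$ and $C^*$ have the same column space, and
\begin{equation}\label{ustar}
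U^*U^{*\top}\succeq P/4,\qquad \|u_j^*\|_2\ge\tfrac12\sqrt{\rho/\kappa}=4\kappa\tau\quad(j\in S).
\end{equation}

Call a matrix $U$ with row support $J$ \emph{$\eps$-accurate} if
\[
\|U\|_2\le2\sqrt\kappa,\qquad \|U-U^*\|_F\le\eps,\qquad \tau^2|J\setminus S|\le\eps^2 .
\]
The zero matrix is $\eps_0$-accurate. In Parts 2 and 3 we assume that
\begin{equation}\label{hyp}
U\text{ is $\eps$-accurate},\qquad \eps\le\eps_0,\qquad \|N\|_F\le\delta\eps,
\end{equation}
and prove that $U^+$ is $\vartheta\eps$-accurate. Write $\Delta=U-U^*$. Since $\eps_0^2/\tau^2=256\kappa^4s$, we have $|S\cup J|\le257\kappa^4s$. Therefore $\|X\Delta\|_F\le\eps$. Also $\|\Delta\|_2\le4\sqrt\kappa$.

\medskip
\emph{Part 2: Accuracy of the gradient.}
Lemma \ref{stage1} provides a set $I_0$ of rows with
\begin{equation}\label{good}
|I_0^c|\le28n/L,\qquad \sum_{i\in I_0}\|\widetilde x_i-x_{i,J}\|_2^2\le\beta^2 .
\end{equation}
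If $J$ is empty, take $I_0$ to be the set of all rows. Call a cell bad if $W$ and $X$ differ there. By Lemma \ref{trim}, each column has at most $m$ bad cells.

\emph{Step 1.} Let $\omega$ be the indicator of $I_0$, let $\Xi$ be the indicator of the bad cells in $I_0\times J$, and let $H=\Xi\odot(\widetilde X-X_J)$. Then $M=\Omega X_J$, and \eqref{refit} holds by \eqref{good} and the Cauchy--Schwarz inequality. The residual at this point is $\Omega(X\Delta-N)$. Hence the program is feasible, and its solution satisfies
\begin{equation}\label{rupper}
\|R\|_F\le\|X\Delta\|_F+\delta\eps\le2\eps .
\end{equation}
From now on $\omega$, $\Xi$, $H$, $M$ and $R$ refer to the solution.

\emph{Step 2.} Let $B$ equal $M-\Omega X_J$ on the rows in $I_0$, and zero elsewhere. By \eqref{refit} and \eqref{good}, $\|B\|_F\le2\beta$. At a cell of $I_0\times J$ that is not bad,
\[
B_{ij}=\Xi_{ij}(\widetilde X_{ij}-X_{ij})-H_{ij}.
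\]
Each column has at most $m$ bad cells, and $\sum_i\Xi_{ij}^2\le m$. Thus
\[
\|B_{\cdot j}\|_1\le\sqrt m\,\|B_{\cdot j}\|_2+\sqrt m\Big\{\sum_{i\in I_0}(\widetilde X_{ij}-X_{ij})^2\Big\}^{1/2}+\|H_{\cdot j}\|_1,
\]
which gives $(\sum_j\|B_{\cdot j}\|_1^2)^{1/2}\le4\sqrt m\,\beta$.

Split any $b\in\R^n$ into blocks of $m$ entries in decreasing order of modulus. The Euclidean norms of the blocks sum to at most $\|b\|_2+\|b\|_1/\sqrt m$. Hence $\|X_{S\cup J}^\top b\|_2\le\alpha(\|b\|_2+\|b\|_1/\sqrt m)$. Applying this to each column of $B$ yields
\begin{equation}\label{orth}
\|X_{S\cup J}^\top B\|_F\le6\alpha\beta .
\end{equation}
So the error left in the repaired design is nearly orthogonal to the clean design.

\emph{Step 3.} Let $\Lambda=\diag(1-\omega_i1\{i\in I_0\})$ and $\Lambda'=\diag(1\{i\notin I_0\})$. Checking row by row,
\begin{equation}\label{decomp}
M=X_J-\Lambda X_J+B+\Lambda'M,\qquad R=(I-\Lambda)(X\Delta-N)+BU_J+\Lambda'R .
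\end{equation}
The diagonals of $\Lambda$ and $\Lambda'$ lie in $[0,1]^n$ and sum to at most $56n/L$. They are therefore convex combinations of indicators of sets of size at most $\lceil56n/L\rceil$. It follows that $\|\Lambda X\Delta\|_F$ and $\|\Lambda'X\Delta\|_F$ are at most $\gamma\eps$.

By \eqref{orth}, $|\langle BU_J,X\Delta\rangle|\le12\sqrt\kappa\,\alpha\beta\eps$. The second identity in \eqref{decomp} and \eqref{rupper} now give
\[
\langle R,X\Delta\rangle\ge\|X\Delta\|_F^2-(\delta+3\gamma)\eps^2-12\sqrt\kappa\,\alpha\beta\eps .
\]
Moreover, \eqref{rupper} implies $\|R\|_F^2\le\|X\Delta\|_F^2+3\delta\eps^2$. Expanding the square and using \eqref{small},
\begin{equation}\label{resid}
\|R-X\Delta\|_F^2\le(5\delta+6\gamma)\eps^2+24\sqrt\kappa\,\alpha\beta\eps\le\zeta^2\eps^2 .
\end{equation}

\emph{Step 4.} The first identity in \eqref{decomp} gives
\[
G_J-X_J^\top X\Delta=M^\top(R-X\Delta)-X_J^\top\Lambda X\Delta+M^\top\Lambda'X\Delta+B^\top X\Delta .
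\]
We bound the last term by \eqref{orth} and $\|\Delta\|_2\le4\sqrt\kappa$. The Frobenius norm of the sum is then at most $\zeta\eps+2\gamma\eps+24\sqrt\kappa\,\alpha\beta\le2\zeta\eps$.

For $j\notin J$, row $j$ of $G-X^\top X\Delta$ equals
\[
X_{\cdot j}^\top(R-X\Delta)+(W_{\cdot j}-X_{\cdot j})^\top R .
\]
We have $\|R\|_2\le2\sqrt\kappa+1\le3\sqrt\kappa$. By Lemma \ref{trim}, the second term has norm at most $6\sqrt\kappa\,\alpha\le\zeta\tau$. Using \eqref{resid} for the first term, we obtain, for every $Q\supset J$ with $|Q|\le\bar s$,
\begin{equation}\label{grad}
\|G_Q-X_Q^\top X\Delta\|_F\le3\zeta\eps+\zeta\tau\sqrt{|Q\setminus J|}.
\end{equation}

\medskip
\emph{Part 3: Contraction.}
Let $J^+$ index the rows of $U-G$ with norm at least $\tau$, and put $\Theta=U-G-U^*$. Take any $Q$ with $S\cup J\subset Q\subset S\cup J\cup J^+$ and $|Q|\le\bar s$, and write $f=\|\Theta_Q\|_F$.

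By \eqref{ustar}, $\tau^2|S\setminus J|\le\eps^2$. Each row of $\Theta$ indexed by $J^+\setminus S$ has norm at least $\tau$, so $\tau^2|Q\setminus(S\cup J)|\le f^2$. Condition \ref{c1} and \eqref{grad} give
\[
f\le\|(I-X_Q^\top X_Q)\Delta_Q\|_F+3\zeta\eps+\zeta(\eps+f)\le(1-1/\kappa+4\zeta)\eps+\zeta f .
\]
This first implies $f\le\eps$, and then $f\le\{1-3/(4\kappa)\}\eps$. Consequently
\[
|Q|\le s+2\eps^2/\tau^2\le513\kappa^4s<\lfloor\bar s\rfloor .
\]
If $S\cup J\cup J^+$ had more than $\bar s$ elements, we could have chosen $|Q|=\lfloor\bar s\rfloor$, a contradiction. We may therefore take $Q=S\cup J\cup J^+$. In particular, $\tau^2|J^+\setminus S|\le f^2\le\vartheta^2\eps^2$.

For $j\in S\setminus J^+$, \eqref{ustar} shows that row $j$ of $\Theta$ has norm at least $\|u_j^*\|_2-\tau\ge\{1-1/(4\kappa)\}\|u_j^*\|_2$. The distance from the thresholded matrix to $U^*$ is thus at most
\[
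\frac{1-3/(4\kappa)}{1-1/(4\kappa)}\,\eps\le\vartheta\eps .
\]
Capping singular values preserves the row support. It is also the Frobenius projection onto a convex set containing $U^*$. Hence $U^+$ is $\vartheta\eps$-accurate. Since $\|U^+-U\|_F\le2\eps$ and $|J^+|\le257\kappa^4s\le\bar s/2$, the update is accepted.

\medskip
\emph{Part 4: The final bounds.}
Let $t_*$ be the first $t\le t_{\max}$ with $\delta\eps_t<\|N\|_F$, or $t_{\max}$ if there is none. By induction, the algorithm completes $t_*$ iterations and its iterate is then $\eps_{t_*}$-accurate. Later accepted updates move it by at most $2\sum_{t\ge t_*}\eps_t=4\kappa\eps_{t_*}$ in total. Therefore
\[
\|\widehat U-U^*\|_F\le5\kappa\eps_{t_*}\lesssim\sqrt r\,\big(\|E\|_2/d_r+\vartheta^{t_{\max}}\big).
\]
Under the additional assumption of the theorem, this is below $2\kappa\tau$ if $c_0$ is small enough. Then $\widehat S=S$ by \eqref{ustar}.

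Finally,
\[
\widehat C-C^*=(\widehat U-U^*)DV^\top-C^*(I-VV^\top),\qquad \|D\|_2\le2d_1 .
\]
Since $XC^*$ has rank $r$, we have $\|Y(I-VV^\top)\|_2\le\|E\|_2$, and so $\|XC^*(I-VV^\top)\|_2\le2\|E\|_2$. Condition \ref{c1} gives $\|C^*(I-VV^\top)\|_F\le2\sqrt{\kappa r}\,\|E\|_2$. Restoring the factor $\sqrt n$ proves the estimation bound. The prediction bound follows because $\widehat C-C^*$ has at most $\bar s$ nonzero rows. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{imposs}.}
We construct two standard Gaussian vectors that give the same responses and rarely differ in any given coordinate. Their coordinates outside $S$ are taken equal, so we work in $\R^S$.

\emph{Step 1.} Let $O\in\R^{s\times r}$ have orthonormal columns spanning the column space of $C^*$. The $s'$ given rows of $C^*$ correspond to nonzero rows $o_j$ of $O$ that span a space of dimension $r'$. Choose $f$ with $f^\top o_j\ne0$ for all of them. The points $o_j/(f^\top o_j)$ lie in an affine space of dimension $r'-1$ that avoids the origin.

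Tverberg's theorem \cite{tv} states that any family of at least $(\ell-1)(d+1)+1$ points in $\R^d$ can be partitioned into $\ell$ parts whose convex hulls share a point. Apply it with $d=r'-1$ and $\ell=\lceil s'/r'\rceil$, and normalize the common point. This gives vectors $g_1,\dots,g_\ell\in\R^S$ with disjoint supports and a unit vector $a$ such that $O^\top g_l=a$ for every $l$. With $u=Oa$, we have $C^{*\top}g_l=C^{*\top}u$.

\emph{Step 2.} Since $r'<s'$, we have $r<s$. Choose a unit vector $v\in\R^S$ orthogonal to the columns of $O$, and set
\[
u_t=u\cos t+v\sin t,\qquad C'=C^*+(u_t-u)u^\top C^* .
\]
This is a rotation applied to $C^*$, so $C'^\top C'=C^{*\top}C^*$. For small $t>0$, the matrix $C'$ is close to $C^*$, differs from it, and has the same row support.

Draw $x'\sim\mathcal N(0,I)$ and an independent uniform index $l$, and put
\[
x''=x'+\{(u_t-u)^\top x'\}g_l .
\]
Then $C^{*\top}x''=C'^\top x'$. Given $l$, the vector $x''$ is centered Gaussian with covariance tending to $I$ as $t\to0$. Fix $t$ so small that the total variation distance $\epsilon$ between the law of $x''$ and $\mathcal N(0,I)$ is at most $(\eta-r'/s')/2$.

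The statistic $x\mapsto C^{*\top}x$ has the same distribution under these two laws. Couple their conditional laws given this statistic maximally. This produces $x\sim\mathcal N(0,I)$ with $C^{*\top}x=C^{*\top}x''$ and $\Pr(x\ne x'')=\epsilon$. Hence
\[
C^{*\top}x=C'^\top x',\qquad \Pr(x_j\ne x_j')\le1/\ell+\epsilon\le(\eta+r'/s')/2 .
\]

\emph{Step 3.} Take $n$ independent copies of this pair and add the same noise to both sets of responses. Delete the cells where the two designs differ, unless this exceeds the budget, in which case delete nothing. Under either model this is a randomized mechanism, since the other design can be drawn from its conditional law. The two data sets coincide whenever the budget is respected. Hoeffding's inequality and a union bound over $S$ give the stated bound. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{lower}.}
It suffices to prove the two terms separately. Doubling the covariates changes only constants, so we work with design eigenvalues in $[1,2]$. Let $O\in\R^{p\times r}$ be an orthonormal basis of the given subspace, and let $d$ be sufficiently large.

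\emph{Part 1.} Take identity design covariance, $\Sigma_E=\sigma^2I$ and no deletions. Consider the matrices $O(d[I_r,0]+F)$ with $F\in\{\pm c_1\sigma/\sqrt n\}^{r\times q}$. They belong to the class when $d$ is large. The Kullback--Leibler divergence between two of these models is $n\|F-F'\|_F^2/(2\sigma^2)\le2c_1^2rq$. For small $c_1$, the Varshamov--Gilbert bound and Fano's inequality give the term $\sigma\sqrt{rq/n}$; two points suffice if $rq$ is bounded \cite[Chapter 2]{tsy}.

\emph{Part 2.} Take $C^*=dO[I_r,0]$ with the same design and noise, and assume that $\nu=\sigma/d$ satisfies $\nu^2\le\rho/4$. The first $r$ responses divided by $d$ are $z=O^\top x+\nu g$, where $g$ is standard Gaussian. The other responses are independent noise. Set
\[
t=\frac{\eta\nu}{2\kappa\rho}\le\frac14,\qquad x'=x+tOz,\qquad v=(1+t)^2+t^2\nu^2\le2 .
\]
The covariance of $x'$ is $I+(v-1)P$. Gaussian conditioning gives
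\[
z=aO^\top x'+\nu v^{-1/2}g',\qquad a=\frac{1+t+t\nu^2}v\le1-\frac{3t}8,
\]
with $g'$ standard Gaussian and independent of $x'$. Thus $x'$, paired with the same responses, follows a model in the class with coefficient matrix $aC^*$. The separation is
\[
\|C^*-aC^*\|_F\ge\tfrac38td\sqrt r=\frac3{16\kappa}\cdot\frac{\sigma\eta s}{\sqrt r}.
\]

We couple the two models by the hybrid argument of \cite{ddklp}. Given $z$, the vector $x$ is Gaussian with precision matrix $I+P/\nu^2$, and the law of $x'$ is its translate by $tOz$. Perform this translation one coordinate at a time. At step $j$, the joint law of the other coordinates is unchanged. Consecutive laws can therefore be coupled so that only coordinate $j$ differs, with probability equal to their total variation distance. By Pinsker's inequality, this is at most
\[
\tfrac12t|o_j^\top z|(1+P_{jj}/\nu^2)^{1/2}.
\]
We have $\mathbb E|o_j^\top z|\le\sqrt{2\kappa\rho}$ and $1+P_{jj}/\nu^2\le2\kappa\rho/\nu^2$. After chaining the couplings, each coordinate in $S$ differs with probability at most $\kappa t\rho/\nu=\eta/2$, and no other coordinate differs.

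Delete cells as in Step 3 of the preceding proof. By Chernoff's bound, the budget is exceeded with probability at most $se^{-\eta n/6}\le1/8$. Under one of the two models, any estimator therefore errs by at least half the separation with probability at least $7/16$. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{generic} and Corollary \ref{cor}.}
For (a), it suffices to treat sets $J$ of size $\min(p,\lfloor\bar s\rfloor)$, of which there are at most $(ep/s)^{\bar s}$. For fixed $I$ and $J$, with probability at least $1-2e^{-t^2}$,
\[
\|X_{IJ}\|_2\le K'(\sqrt{|I|}+\sqrt{|J|}+t),
\]
where $K'$ depends only on the design constants \cite[Theorem 4.6.1]{ver}. Take $t^2=2|I|\log(en/|I|)+2\bar s\log(ep/s)$ and sum over $I$ and $J$. This proves the second part of Condition \ref{c1}, with failure probability at most $2e^{-s}$, for any $\kappa\ge9K'^2$. Fix such a $\kappa$ with $\kappa\ge2/a$. The same theorem and a union bound show that, for $n\ge Ks\log(ep/s)$, every $X_J^\top X_J/n$ is within $a/2$ of its expectation in operator norm, except with probability $2e^{-s}$. This proves the first part.

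For (b), we use the argument of \cite{bddw}. For a fixed unit vector $b\in\R^S$, we have $|b^\top Pb/\rho-1|\le1/4$ except with probability $2e^{-c'r}$ \cite[Lemma 5.3.2]{ver}. Take a $1/4$-net of the unit sphere in each $k$-dimensional coordinate subspace. Together the nets have at most $(9es/k)^k$ points, which is at most $e^{c'r/2}$ for small $c$. A union bound gives $\|P_{TT}/\rho-I\|_2\le1/2$ for all $|T|\le k$.

In the corollary, the assumption on $r$ makes $k$ of order $r/\log(es/r)$. The assumptions on $\eta$ and $n$ then imply \eqref{regime}. With probability at least $1-e^{-n/2}$, we have $\|E\|_2\le\sigma(2\sqrt n+\sqrt q)$. By Condition \ref{c1}, $d_j/\sqrt n$ lies between $\kappa^{-1/2}$ and $1$ times the $j$th singular value of $C^*$. Hence Condition \ref{c3} holds, $d_1/d_r\le\sqrt\kappa\chi$, and $d_1\sqrt{r/n}\le\chi\|C^*\|_F$. Theorem \ref{main} applies. \qed

\bigskip
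\noindent\textbf{Lemmas and their proofs.}
We use the scaling and notation of the proof of Theorem \ref{main}.

\begin{lemma}\label{trim}
After trimming, each column of $W-X$ has at most $m$ nonzero entries and Euclidean norm at most $2\alpha$.
\end{lemma}

\begin{proof}
Let $w$ be a rescaled column before trimming, and $x$ its clean version. Let $I_1$ be a set of $\eta n$ indices containing the altered ones, and let $I_2$ be the trimmed set. The final error is supported on $I_1\cup I_2$. The sets $I_1\setminus I_2$ and $I_2\setminus I_1$ have equal size, so $\|w_{I_1\setminus I_2}\|_2\le\|w_{I_2\setminus I_1}\|_2=\|x_{I_2\setminus I_1}\|_2$. The error therefore has norm at most $\|x_{I_1\cup I_2}\|_2+\|x_{I_2\setminus I_1}\|_2\le2\alpha$.
\end{proof}

The next lemma is a form of the transfer principle in \cite{oli}.

\begin{lemma}\label{transfer}
Under Condition \ref{c2}, every $b\in\R^p$ satisfies
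\[
\rho\|b_S\|_2^2\le\kappa\,b^\top Pb+2\kappa^2\rho\|b\|_1^2/k .
\]
\end{lemma}

\begin{proof}
We may assume that $b$ is nonzero and supported on $S$. The case $k=1$ is trivial. For $k\ge2$, let $b'$ be the average of $k$ independent vectors, each equal to $\|b\|_1\operatorname{sign}(b_j)$ times the $j$th coordinate vector with probability $|b_j|/\|b\|_1$. Put $A=P-(\rho/\kappa)I$. Since $b'$ is $k$-sparse and supported on $S$,
\[
0\le\mathbb E\,b'^\top Ab'\le(1-1/k)\,b^\top Ab+\kappa\rho\|b\|_1^2/k .
\]
Rearrange and use $k-1\ge k/2$.
\end{proof}

\begin{lemma}\label{stage1}
Assume \eqref{hyp}, the last inequality in \eqref{small}, and $h\ge1$. If $L$ exceeds a constant depending only on $\kappa$, then the output of the first stage satisfies \eqref{good} for some set $I_0$.
\end{lemma}

\begin{proof}
\emph{Step 1.} The constraints in \eqref{decode} give $\langle\Gamma_l,\Psi_l\rangle\le L$ and $\|\Gamma_l\|_F\le\tr\Gamma_l\le Lh$. Let $\Psi\succeq0$ have trace one. Since projection is nonexpansive,
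\[
\frac2{Lh^2}\langle\Gamma_l,\Psi-\Psi_l\rangle\le\|\Psi_l-\Psi\|_F^2-\|\Psi_{l+1}-\Psi\|_F^2+\frac1{h^2}.
\]
Summing over the $h^2$ rounds gives $h^{-2}\sum_l\Gamma_l\preceq2LI$. Put $b_i^l=x_i^l-x_{i,J}$, extended by zero to $\R^p$. As $X_J^\top X_J\preceq I$,
\begin{equation}\label{spec}
h^{-2}\sum_{i,l}b_i^l(b_i^l)^\top\preceq6LI .
\end{equation}

\emph{Step 2.} Call a pair $(i,l)$ regular if $x_{i,J}$ is feasible for \eqref{decode} in round $l$ and row $i$ has at most $k/(16\kappa^2)$ bad cells in $J$.

Fix a round. Since $\|XU-Z\|_F\le2\eps$, at most $4n/L$ clean rows violate the first constraint. Since $\sum_ix_{i,J}^\top(\Psi_l+I/h)x_{i,J}\le2$, at most $2n/L$ violate the second. The columns in $J$ contain at most $m\bar s$ bad cells, so by \eqref{small} at most $n/L$ rows have too many. Each round thus has at most $7n/L$ irregular pairs. Let $I_0$ consist of the rows that are irregular in at most a quarter of the rounds. Then $|I_0^c|\le28n/L$.

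\emph{Step 3.} Let $(i,l)$ be regular. Write $b=b_i^l$, and let $T$ be the set of bad cells of row $i$ in $J$. Optimality in \eqref{decode} gives $\|b_{T^c}\|_1\le\|b_T\|_1$, and hence $\|b\|_1^2\le k\|b\|_2^2/(4\kappa^2)$. Both the decoded and the clean row are feasible, so $\|U^\top b\|_2^2\le4L\eps^2/n$. Lemma \ref{transfer} and \eqref{ustar} yield
\begin{align*}
\frac\rho2\|b\|_2^2&\le\rho\|b_{J\setminus S}\|_2^2+4\kappa\|U^{*\top}b\|_2^2\\
&\le\rho\|b_{J\setminus S}\|_2^2+8\kappa\|\Delta^\top b\|_2^2+32\kappa L\eps^2/n .
\end{align*}
Sum over the regular pairs and apply \eqref{spec}. Since $\rho|J\setminus S|\le64\kappa^3\eps^2$ and $\|\Delta\|_F\le\eps$,
\[
\frac\rho{2h^2}\sum_{(i,l)\text{ regular}}\|b_i^l\|_2^2\le(384\kappa^3+48\kappa+32\kappa)L\eps^2\le464\kappa^3L\eps^2 .
\]

\emph{Step 4.} For each cell, at least half of the rounds have an absolute error at least as large as that of the median. If the row is in $I_0$, at least a quarter of all rounds have this property and are regular. Therefore
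\[
\sum_{i\in I_0}\|\widetilde x_i-x_{i,J}\|_2^2\le\frac4{h^2}\sum_{(i,l)\text{ regular}}\|b_i^l\|_2^2\le3712\kappa^3L\eps^2/\rho .
\]
This is at most $\beta^2$ when $L\ge3712\kappa^3$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{alq} F. Alqallaf, S. Van Aelst, V. J. Yohai, R. H. Zamar, Propagation of outliers in multivariate data, Ann. Statist. 37 (2009) 311--331.
\bibitem{bddw} R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, A simple proof of the restricted isometry property for random matrices, Constr. Approx. 28 (2008) 253--263.
\bibitem{brt} A. Belloni, M. Rosenbaum, A. B. Tsybakov, Linear and conic programming estimators in high dimensional errors-in-variables models, J. Roy. Statist. Soc. Ser. B 79 (2017) 939--956.
\bibitem{bd} T. Blumensath, M. E. Davies, Iterative hard thresholding for compressed sensing, Appl. Comput. Harmon. Anal. 27 (2009) 265--274.
\bibitem{bsw} F. Bunea, Y. She, M. Wegkamp, Joint variable and rank selection for parsimonious estimation of high-dimensional matrices, Ann. Statist. 40 (2012) 2359--2388.
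\bibitem{ct} E. J. Cand\`es, T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory 51 (2005) 4203--4215.
\bibitem{chr} F. Centofanti, M. Hubert, P. J. Rousseeuw, Cellwise and casewise robust multivariate regression with inference, arXiv:2605.08002 (2026).
\bibitem{ccm} Y. Chen, C. Caramanis, S. Mannor, Robust high dimensional sparse regression and matching pursuit, arXiv:1301.2725 (2013).
\bibitem{dz} A. Datta, H. Zou, CoCoLasso for high-dimensional error-in-variables regression, Ann. Statist. 45 (2017) 2400--2426.
\bibitem{ddklp} I. Diakonikolas, J. Diakonikolas, D. M. Kane, J. C. H. Lee, T. Pittas, Linear regression under missing or corrupted coordinates, arXiv:2509.19242 (2025, revised 2026).
\bibitem{hlz} S. B. Hopkins, J. Li, F. Zhang, Robust and heavy-tailed mean estimation made simple, via regret minimization, NeurIPS (2020).
\bibitem{hkz} D. Hsu, S. M. Kakade, T. Zhang, Robust matrix decomposition with sparse corruptions, IEEE Trans. Inform. Theory 57 (2011) 7221--7234.
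\bibitem{liu} Z. Liu, J. Park, T. Rekatsinas, C. Tzamos, On robust mean estimation under coordinate-level corruption, ICML (2021), arXiv:2002.04137.
\bibitem{lw} P.-L. Loh, M. J. Wainwright, High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity, Ann. Statist. 40 (2012) 1637--1664.
\bibitem{net} P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, P. Jain, Non-convex robust PCA, NeurIPS (2014).
\bibitem{oli} R. I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, Probab. Theory Related Fields 166 (2016) 1175--1194.
\bibitem{psbr} A. Prasad, A. S. Suggala, S. Balakrishnan, P. Ravikumar, Robust estimation via robust gradient estimation, J. Roy. Statist. Soc. Ser. B 82 (2020) 601--627.
\bibitem{rr} J. Raymaekers, P. J. Rousseeuw, Least trimmed squares regression with missing values and cellwise outliers, arXiv:2603.04632 (2026).
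\bibitem{sc} Y. She, K. Chen, Robust reduced-rank regression, Biometrika 104 (2017) 633--647.
\bibitem{tsy} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
\bibitem{tv} H. Tverberg, A generalization of Radon's theorem, J. London Math. Soc. 41 (1966) 123--128.
\bibitem{ver} R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
\bibitem{wu} J. Wu, Z. Zheng, Y. Li, Y. Zhang, Scalable interpretable learning for multi-response error-in-variables regression, arXiv:2005.04914 (2020).
\bibitem{zin} M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, ICML (2003).
\end{thebibliography}

\end{document}
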